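\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[2]
 {\renewcommand{\theinnerassumption}{#1}\begin{innerassumption}[#2]}
 {\end{innerassumption}}

\title{A Short Proof of the Unified Rates for Decentralized SGD\\ with Changing Topology and Local Updates}
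\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of Koloskova, Loizou, Boreiri, Jaggi and Stich (2020) covers decentralized SGD with random, time-varying communication and local updates, on non-convex, convex and strongly convex objectives. We give a proof that needs neither a recursion for the consensus distance nor a Lyapunov function for the network. We measure whole trajectories in one weighted $L^2$ norm and write the consensus error as a sum of delayed gradients. The triangle inequality bounds their means and Pythagoras' theorem bounds their noise. The rates then follow from a descent inequality and an explicit stepsize. The convex and strongly convex rates are obtained in full, and so is the non-convex rate for bounded variance. When the variance may grow with the gradient, we show that the published non-convex bound is false. We prove it with one additional term and show that this term is necessary.
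\end{abstract}

\section{Introduction}

In decentralized SGD, each of $n$ workers takes stochastic gradient steps on its own data and averages its model with those of its current neighbors. Mini-batch SGD, local SGD and randomized gossip SGD differ only in how the neighbors are chosen. \citet[Theorem~2]{K20} analyze all of these methods under one condition: every block of $\tau$ averaging steps reduces the expected squared disagreement by a factor $1-p$.

Their proof passes through ten lemmas.\footnote{Lemmas 8--17. Numbers refer to the revised arXiv version of \citet{K20}.} Five of them derive and solve recursions for the consensus distance. These recursions are delicate for two reasons. A block gains only the factor $1-p$, so no constant factor may be lost, and the noise is separated from the gradients one step at a time. Also, the gradients are bounded in terms of the consensus distance before the recursion is solved, so each value depends on up to $2\tau$ earlier ones.

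Both difficulties disappear if the order is reversed. The consensus error is a linear function of the gradient sequence. We first bound this linear map, in the same time-averaged norm in which the theorem measures its error, and only then use the assumptions on the gradients. What remains is a few inequalities between numbers that do not depend on time.

\subsection{Contributions}
\begin{itemize}
\item We prove the three rates with explicit constants in about two pages (Appendix~\ref{app:proof}). The network enters through a single lemma, shared by all three cases. The only results quoted are two textbook inequalities for smooth functions.
\item The lemma explains the form of the rates. The factor $\tau/p$ on the heterogeneity and the factor $\sqrt{\tau/p}$ on the noise are, up to constants, the $\ell^1$ and $\ell^2$ norms of one geometric sequence.
\item We identify a term that is missing from the published non-convex rate when the relative noise parameter $M$ is positive, and prove a lower bound that matches this term (Theorem~\ref{thm:lower}).
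\end{itemize}

\section{Related Work}

Several later analyses refine the theorem of \citet{K20} and retain its architecture. \citet{LeBars22} refine the measure of heterogeneity, and \citet{Takezawa26} the dependence on the spectrum of a fixed mixing matrix. \citet{Zhang26} let the one-step contraction factor vary with time, and remark that their proof can be adapted to $\tau>1$.

Two recent works aim at simpler arguments. \citet{Larsson25} use contraction mappings, which restricts them to strongly convex objectives. \citet{Alghunaim26} removes the bookkeeping over blocks by constructing a time-varying quadratic norm that decreases at every averaging step, and then combines coupled recursions into a Lyapunov function. That work treats gradient tracking with deterministic matrices, convex objectives and bounded variance, and leaves random graphs and non-convex objectives to future work. Its norm is built from the geometric decay of products of mixing matrices. We sum this decay directly, so the construction, the coupled recursions and the Lyapunov function are not needed.

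Our tools have precedents. Unrolling the iteration to time zero and splitting gradients from noise is the approach of \citet{Lian17} and \citet{WangJoshi18} for a fixed matrix, and of \citet{Wang19} for i.i.d.\ matrices. Closest to our Lemma~\ref{lem:consensus} is the consensus estimate of \citet{Even23} for asynchronous updates, which has the same shape for uniform weights and bounded variance. Closing a loop of inequalities between exponentially weighted sequence norms is the small-gain method, applied to deterministic gradient tracking by \citet{Nedic17}. We absorb gradient differences into a three-point inequality as \citet{Mishchenko20} do for random reshuffling. The exponential weights follow \citet{Stich19}, and choosing the stepsize from the target accuracy follows \citet{Needell16}.

What we add is the way these are combined. Grouping the unrolled terms by their delay, inside one weighted $L^2$ norm, removes the usual double sums. The same norm then handles all three cases under the weak noise assumptions of \citet{K20}.

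\section{Setup}

The problem is to minimize
\[
f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\E_{\xi\sim\mathcal D_i}F_i(x,\xi),\qquad x\in\R^d .
\]
We assume that $f^\star:=\inf f$ is finite and that $\E_\xi\nabla F_i(x,\xi)=\nabla f_i(x)$. The assumptions below are those of \citet{K20}, with their numbering.

\subsection{Assumptions on the objective function}

A function is $L$-smooth, for $L>0$, if its gradient is $L$-Lipschitz.

\begin{assumption}{1a}{Smooth samples}\label{a:1a}
Every $F_i(\cdot,\xi)$ is $L$-smooth.
\end{assumption}
\begin{assumption}{1b}{Smooth means}\label{a:1b}
Every $f_i$ is $L$-smooth.
\end{assumption}
\begin{assumption}{2}{$\mu$-convexity}\label{a:2}
Every $F_i(\cdot,\xi)$ is convex, and every $f_i$ is $\mu$-strongly convex for some $\mu\ge0$.
\end{assumption}

\citet{K20} state the convexity of the $F_i$ in their Appendices~A.3 and~C.1. It cannot be dropped (Remark~\ref{rem:convex}).

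\subsection{Assumptions on the noise}

\begin{assumption}{3a}{Noise at the optimum}\label{a:3a}
The function $f$ has a minimizer $x^\star$, and the following are finite:
\[
\bar\zeta^2:=\frac1n\sum_i\norm{\nabla f_i(x^\star)}^2,\qquad
\bar\sigma^2:=\frac1n\sum_i\E_\xi\norm{\nabla F_i(x^\star,\xi)-\nabla f_i(x^\star)}^2 .
\]
\end{assumption}
\begin{assumption}{3b}{Growth conditions}\label{a:3b}
There are $\hat\zeta,\hat\sigma,P,M\ge0$ such that, for all $x,x_1,\dots,x_n\in\R^d$,
\begin{align*}
\frac1n\sum_i\norm{\nabla f_i(x)}^2&\le\hat\zeta^2+P\norm{\nabla f(x)}^2,\\
\frac1n\sum_i\E_\xi\norm{\nabla F_i(x_i,\xi)-\nabla f_i(x_i)}^2&\le\hat\sigma^2+\frac Mn\sum_i\norm{\nabla f_i(x_i)}^2 .
\end{align*}
\end{assumption}

\subsection{Notation}

The iterate of worker $i$ at time $t$ is $x_{t,i}$. We write $X_t:=[x_{t,1},\dots,x_{t,n}]\in\R^{d\times n}$ and $\bar x_t:=\frac1n\sum_i x_{t,i}$. For $Y\in\R^{d\times n}$, let $\bar Y:=Y\frac1n\one\one^\top$ and $|Y|^2:=\frac1n\norm{Y}_F^2$.

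\section{Decentralized (Gossip) SGD}

\subsection{Algorithm}

All workers start at the same point $x_0$. With a stepsize $\eta>0$, they iterate
\begin{equation}\label{eq:alg}
X_{t+1}=(X_t-\eta G_t)W_t,\qquad
G_t:=\bigl[\nabla F_1(x_{t,1},\xi_{t,1}),\dots,\nabla F_n(x_{t,n},\xi_{t,n})\bigr].
\end{equation}
Here $\xi_{t,i}\sim\mathcal D_i$, and $W_t\in[0,1]^{n\times n}$ is a random symmetric doubly stochastic matrix whose distribution may depend on $t$. All samples and matrices are drawn independently. The choice $W_t=I$ is a local step.

\subsection{Assumption on mixing matrices}

We call each set $\{\ell\tau,\dots,(\ell+1)\tau-1\}$ a \emph{block}.

\begin{assumption}{4}{Expected consensus rate}\label{a:4}
There are $p\in(0,1]$ and an integer $\tau\ge1$ such that, for every block within the run and every $Y\in\R^{d\times n}$,\footnote{The factors are listed in the order in which \eqref{eq:alg} applies them. \citet{K20} list the indices in decreasing order, both in the assumption and when they unroll the iteration.}
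\[
\E\,|YW_{\ell\tau}\cdots W_{(\ell+1)\tau-1}-\bar Y|^2\le(1-p)\,|Y-\bar Y|^2 .
\]
\end{assumption}

\section{Convergence Result}

\subsection{Complexity Estimates (Upper Bounds)}

Let $F_0:=f(x_0)-f^\star$ and $R_0:=\norm{x_0-x^\star}$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{a:4} hold and let $\epsilon>0$. In each case below there is a constant stepsize for which \eqref{eq:alg} has the stated guarantee.

\smallskip\noindent\textbf{Non-Convex:} Under Assumptions~\ref{a:1b} and~\ref{a:3b},
\begin{equation}\label{eq:goal}
\frac1{T+1}\sum_{t=0}^T\E\norm{\nabla f(\bar x_t)}^2\le\epsilon
\end{equation}
once $T$ reaches
\[
\cO\left(\frac{\hat\sigma^2}{n\epsilon^2}
+\frac{\hat\zeta\tau\sqrt{M+1}+\hat\sigma\sqrt{p\tau}}{p\,\epsilon^{3/2}}
+\frac{\tau\sqrt{(P+1)(M+1)}}{p\,\epsilon}+\Gamma\right)LF_0,
\qquad
\Gamma:=\frac Mn\left(\frac{\hat\zeta^2}{\epsilon^2}+\frac{P+1}{\epsilon}\right).
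\]

\noindent\textbf{Convex:} Under Assumptions~\ref{a:1a}, \ref{a:2} and~\ref{a:3a}, $\frac1{T+1}\sum_{t=0}^T(\E f(\bar x_t)-f^\star)\le\epsilon$ once $T$ reaches
\[
\cO\left(\frac{\bar\sigma^2}{n\epsilon^2}
+\frac{\sqrt L\,(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{p\,\epsilon^{3/2}}
+\frac{L\tau}{p\,\epsilon}\right)R_0^2 .
\]

\noindent\textbf{Strongly Convex:} If moreover $\mu>0$, there are positive weights $w_t$, with sum $\Lambda:=\sum_{t=0}^Tw_t$, such that $\sum_{t=0}^T\frac{w_t}{\Lambda}(\E f(\bar x_t)-f^\star)+\mu\,\E\norm{\bar x_{T+1}-x^\star}^2\le\epsilon$ once $T$ reaches
\[
\cO\left(\frac{\bar\sigma^2}{\mu n\epsilon}
+\frac{\sqrt L\,(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{\mu p\sqrt\epsilon}
+\frac{L\tau}{\mu p}\right)\ln\left(1+\frac{2\mu R_0^2}{\epsilon}\right).
\]
\end{theorem}

The $\cO$ hides absolute constants only. Apart from $\Gamma$, which vanishes for $M=0$, this is Theorem~2 of \citet{K20}, with the logarithm hidden in their $\tilde\cO$ made explicit.

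\subsection{Lower Bound}

No proof can remove $\Gamma$, even when the workers average exactly at every step.

\begin{theorem}\label{thm:lower}
Let $n$ be even, $M>0$ and $W_t\equiv\frac1n\one\one^\top$, so that $p=\tau=1$. There are quadratic problems satisfying Assumptions~\ref{a:1b} and~\ref{a:3b} with $\hat\sigma=0$ on which, for every constant stepsize, \eqref{eq:goal} requires
\begin{enumerate}
\item[(a)] $T+1\ge\dfrac{M}{4n}\Bigl(\dfrac{\hat\zeta^2}{\epsilon^2}+\dfrac1\epsilon\Bigr)LF_0$, for $P=1$, any given $\hat\zeta\ge0$, and all $\epsilon\le\frac12$;
\item[(b)] $T+1\ge\dfrac{M(P-1)}{8n\epsilon}\,LF_0$, for $\hat\zeta=0$, any given $P\ge2$, and all $\epsilon\le\frac1{2(P-1)}$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

\paragraph{The Additional Term.}
Take $n=2$ and $M=\hat\zeta=1$ in part~(a). The bound without $\Gamma$ promises $\cO(\epsilon^{-3/2})$ iterations, but $\Omega(\epsilon^{-2})$ are needed. The term is lost at two places in \citet{K20}. Their Proposition~6 has $\nabla f(x_i)$ where the noise assumption gives $\nabla f_i(x_i)$, and the restriction $\eta<1/(4L(M+1))$ of their Lemma~11 is not carried into the final rate. A term linear in $M$ does appear in the bound of \citet{Zhang26}, under a variant of the noise assumption.

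\paragraph{Comparison of the Proofs.}
Table~\ref{tab:compare} shows what replaces each part of the original argument.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{K20} & This paper\\
\midrule
Descent of the average & Lemmas 8, 11; Propositions 5, 6 & \eqref{eq:cdescent} and \eqref{eq:ndescent}\\
Consensus error & four recursions (Lemmas 9, 10, 12, 13) & Lemma~\ref{lem:consensus}\\
Solving the recursions & Lemma 14; slowly varying sequences & not needed\\
Tuning the stepsize & Lemmas 15--17; case distinctions & substitute \eqref{eq:cstep} or \eqref{eq:nstep}\\
\bottomrule
\end{tabular}
\end{table}

\section{Extensions}

The proof never uses the symmetry of $W_t$, so Theorem~\ref{thm:main} holds for all doubly stochastic mixing matrices. Strong convexity enters only through $f(x)-f^\star\ge\frac\mu2\norm{x-x^\star}^2$, so the individual $f_i$ need not be strongly convex.

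For $\tau=1$, the factor in \eqref{eq:decay} can be replaced by $(1-p)^k\le(1-p)e^{2-pk}$. This multiplies the bound of Lemma~\ref{lem:consensus} by $\sqrt{1-p}$. The middle terms of \eqref{eq:cstep} and of the two convex rates can then be multiplied by the same factor, which gives, in the convex cases, the refinement sketched in Appendix~A.4 of \citet{K20}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Technical Preliminaries}

We use two standard facts \citep[Lemma~1.2.3 and Theorem~2.1.5]{Nesterov04}. An $L$-smooth function $F$ on $\R^d$ satisfies \eqref{eq:upper}. If $F$ is also convex, it satisfies \eqref{eq:lowerF}:
\begin{align}
F(y)&\le F(x)+\lin{\nabla F(x),y-x}+\tfrac L2\norm{y-x}^2,\label{eq:upper}\\
F(z)&\ge F(x)+\lin{\nabla F(x),z-x}+\tfrac1{2L}\norm{\nabla F(z)-\nabla F(x)}^2.\label{eq:lowerF}
\end{align}

Let $\E_t$ denote expectation conditional on the samples drawn before time $t$ and on \emph{all} mixing matrices, past and future. Define the mean gradient, the noise and the consensus error by
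\[
H_t:=\E_tG_t=[\nabla f_1(x_{t,1}),\dots,\nabla f_n(x_{t,n})],\qquad N_t:=G_t-H_t,\qquad D_t:=X_t-\bar X_t .
\]
Let $\bar g_t$ and $\bar h_t$ be the averages of the columns of $G_t$ and $H_t$. Since $W_t$ is doubly stochastic,
\begin{equation}\label{eq:split}
\bar x_{t+1}=\bar x_t-\eta\bar g_t,\qquad D_{t+1}=\bigl(D_t-\eta(G_t-\bar G_t)\bigr)W_t,\qquad D_0=0 .
\end{equation}

Put $K:=15\tau/p$. Fix $T$ and positive weights with
\begin{equation}\label{eq:weights}
w_{t+1}\le(1+1/K)\,w_t .
\end{equation}
For a sequence $Y=(Y_0,\dots,Y_T)$ of random matrices, define the Hilbert space norm
\[
\tn{Y}^2:=\frac1\Lambda\sum_{t=0}^Tw_t\,\E|Y_t|^2,\qquad\Lambda=\sum_{t=0}^Tw_t .
\]
Under either set of assumptions, $\E_t|G_t|^2\le C(1+|X_t|^2)$ for some constant $C$. By induction on $t$, all norms below are finite.

\subsection{Consensus Error}

\begin{lemma}\label{lem:consensus}
Under Assumption~\ref{a:4},
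$\ \tn{D}\le\eta\bigl(K\tn{H}+\sqrt K\,\tn{N}\bigr)$.
\end{lemma}

\begin{proof}
For $Y\in\{H,N\}$ and $k\ge1$, let $Y^{[k]}$ be the centered sequence after $k$ gossip steps:
\[
Y^{[k]}_t:=(Y_{t-k}-\bar Y_{t-k})\,W_{t-k}\cdots W_{t-1}\quad(t\ge k),\qquad Y^{[k]}_t:=0\quad(t<k).
\]
By \eqref{eq:split}, $D=-\eta\sum_{k=1}^TH^{[k]}-\eta\sum_{k=1}^TN^{[k]}$.

\emph{The terms decay geometrically.} The matrices $W_{t-k},\dots,W_{t-1}$ are independent of each other and of $Y_{t-k}$, and their indices contain at least $k/\tau-2$ complete blocks. Every factor keeps the column average zero and does not increase $|\cdot|$. Every complete block multiplies the expected squared norm by at most $1-p\le e^{-p}$. Hence
\begin{equation}\label{eq:decay}
\E|Y^{[k]}_t|^2\le e^{2-pk/\tau}\,\E|Y_{t-k}|^2 .
\end{equation}
By \eqref{eq:weights}, $w_t\le e^{pk/(2\tau)}w_{t-k}$. So $\tn{Y^{[k]}}\le a_k\tn{Y}$ with $a_k:=e^{1-pk/(4\tau)}$.

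\emph{The noise terms are orthogonal.} Let $k<j\le t$. Under $\E_{t-k}$, the matrix $N^{[j]}_t$ is fixed and $N^{[k]}_t$ has mean zero. So $N^{[k]}$ and $N^{[j]}$ are orthogonal.

The triangle inequality for the first sum and Pythagoras' theorem for the second give
\[
\tn{D}\le\eta\Bigl(\sum_{k\ge1}a_k\Bigr)\tn{H}+\eta\Bigl(\sum_{k\ge1}a_k^2\Bigr)^{1/2}\tn{N}.
\]
Since $\sum_{k\ge1}e^{-ck}\le1/c$, we have $\sum a_k\le4e\tau/p\le K$ and $\sum a_k^2\le2e^2\tau/p\le K$.
\end{proof}

\subsection{Convex Cases}

We treat both statements together. For the convex one, take $\mu=0$. Choose
\begin{equation}\label{eq:cstep}
\frac1\eta:=16\left(\frac{\bar\sigma^2}{n\epsilon}+\frac{\sqrt L\,(K\bar\zeta+\sqrt K\bar\sigma)}{\sqrt\epsilon}+LK\right),
\qquad\alpha:=\frac{\mu\eta}2,\qquad w_t:=(1-\alpha)^{-(t+1)} .
\end{equation}
As $\mu\le L$, we have $\alpha\le1/(32K)$, so \eqref{eq:weights} holds. Summing $\alpha w_t=w_t-w_{t-1}$ gives $\alpha\Lambda=w_T-1$.

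\paragraph{Descent.}
Let $r_t:=\E\norm{\bar x_t-x^\star}^2$ and $\Delta_t:=\E f(\bar x_t)-f^\star$. Let $G^\star_t$ be the matrix with columns $\nabla F_i(x^\star,\xi_{t,i})$. Subtract \eqref{eq:lowerF} from \eqref{eq:upper}, with $F=F_i(\cdot,\xi_{t,i})$ and $(x,y,z)=(x_{t,i},\bar x_t,x^\star)$. Averaging over $i$ and taking expectations gives
\[
\Delta_t\le\E\lin{\bar g_t,\bar x_t-x^\star}+\tfrac L2\E|D_t|^2-\tfrac1{2L}\E|G_t-G_t^\star|^2 .
\]
Insert this into $r_{t+1}=r_t-2\eta\,\E\lin{\bar g_t,\bar x_t-x^\star}+\eta^2\E|\bar G_t|^2$, and use $\eta\Delta_t\ge\alpha r_t$:
\[
\Delta_t\le\frac{(1-\alpha)r_t-r_{t+1}}{\eta}+L\,\E|D_t|^2+\eta\,\E|\bar G_t|^2-\frac1L\E|G_t-G^\star_t|^2 .
\]
Average with the weights $w_t/\Lambda$. The first term telescopes, and $w_T/(\eta\Lambda)\ge\alpha/\eta=\mu/2$. With $\delta:=\tn{G-G^\star}$, we obtain
\begin{equation}\label{eq:cdescent}
\sum_{t=0}^T\frac{w_t}\Lambda\Delta_t+\frac\mu2r_{T+1}\le\frac{R_0^2}{\eta\Lambda}+\cE,
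\qquad\cE:=L\tn{D}^2+\eta\tn{\bar G}^2-\frac{\delta^2}L .
\end{equation}

\paragraph{The error term.}
The sequences $H$, $N$ and $\bar G$ are the images of $G$ under the orthogonal projections $Y_t\mapsto\E_tY_t$, $Y_t\mapsto Y_t-\E_tY_t$ and $Y_t\mapsto\bar Y_t$. The images of $G^\star$ have norms $\bar\zeta$, $\bar\sigma$ and $\bar\sigma/\sqrt n$, the last because $\nabla f(x^\star)=0$ and the workers sample independently. Therefore
\[
\tn{H}\le\bar\zeta+\delta,\qquad\tn{N}\le\bar\sigma+\delta,\qquad\tn{\bar G}\le\bar\sigma/\sqrt n+\delta .
\]
Lemma~\ref{lem:consensus} gives $\tn{D}\le\eta(K\bar\zeta+\sqrt K\bar\sigma)+2\eta K\delta$, and so
\[
\cE\le2\eta^2L\,(K\bar\zeta+\sqrt K\bar\sigma)^2+\frac{2\eta\bar\sigma^2}n+\bigl(8\eta^2L^2K^2+2\eta L-1\bigr)\frac{\delta^2}L .
\]
By \eqref{eq:cstep}, the three terms are at most $\epsilon/128$, $\epsilon/8$ and $0$. Thus $\cE\le\epsilon/4$.

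\paragraph{Conclusion.}
If $\Lambda\ge4R_0^2/(\eta\epsilon)$, the right side of \eqref{eq:cdescent} is at most $\epsilon/2$, and hence $\sum_t\frac{w_t}\Lambda\Delta_t+\mu r_{T+1}\le\epsilon$. For $\mu=0$ we have $\Lambda=T+1$. For $\mu>0$ we have $\Lambda=(w_T-1)/\alpha\ge(e^{\alpha(T+1)}-1)/\alpha$. It therefore suffices that
\[
T+1\ge\frac{4R_0^2}{\eta\epsilon}\quad(\mu=0),\qquad
T+1\ge\frac2{\mu\eta}\ln\left(1+\frac{2\mu R_0^2}\epsilon\right)\quad(\mu>0).
\]
Substituting \eqref{eq:cstep} and $K=15\tau/p$ gives the two stated rates.\qed

\subsection{Non-convex Case}

Take $w_t=1$. Put $\zeta_\epsilon^2:=\hat\zeta^2+(P+1)\epsilon$ and $\sigma_\epsilon^2:=\hat\sigma^2+M\zeta_\epsilon^2$, and choose
\begin{equation}\label{eq:nstep}
\frac1\eta:=16L\left(\frac{\sigma_\epsilon^2}{n\epsilon}+\frac{K\zeta_\epsilon+\sqrt K\sigma_\epsilon}{\sqrt\epsilon}\right).
\end{equation}
Since $\zeta_\epsilon\ge\sqrt\epsilon$, we have $\eta L\le1$.

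\paragraph{Descent.}
The workers sample independently, so $\E_t\norm{\bar g_t}^2=\norm{\bar h_t}^2+\frac1n\E_t|N_t|^2$. By \eqref{eq:upper} and $\eta L\le1$,
\begin{align*}
\E_tf(\bar x_{t+1})-f(\bar x_t)
&\le-\eta\lin{\nabla f(\bar x_t),\bar h_t}+\frac\eta2\norm{\bar h_t}^2+\frac{\eta^2L}{2n}\E_t|N_t|^2\\
&=-\frac\eta2\norm{\nabla f(\bar x_t)}^2+\frac\eta2\norm{\bar h_t-\nabla f(\bar x_t)}^2+\frac{\eta^2L}{2n}\E_t|N_t|^2 .
\end{align*}
Smoothness gives $\norm{\bar h_t-\nabla f(\bar x_t)}\le L|D_t|$. Let $u$ be the left side of \eqref{eq:goal}. Taking expectations and summing over $t$,
\begin{equation}\label{eq:ndescent}
u\le\frac{2F_0}{\eta(T+1)}+\cE,\qquad\cE:=L^2\tn{D}^2+\frac{\eta L}n\tn{N}^2 .
\end{equation}

\paragraph{The error term.}
Assumption~\ref{a:3b} gives $\tn{N}^2\le\hat\sigma^2+M\tn{H}^2$. Comparing $\nabla f_i(x_{t,i})$ with $\nabla f_i(\bar x_t)$, it also gives
\[
\tn{H}^2\le2\hat\zeta^2+2Pu+2L^2\tn{D}^2\le2\hat\zeta^2+2(P+1)(u+\cE).
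\]
With $\theta:=2(\epsilon+u+\cE)/\epsilon\ge2$, these bounds imply $\tn{H}^2\le\theta\zeta_\epsilon^2$ and $\tn{N}^2\le\theta\sigma_\epsilon^2$. By Lemma~\ref{lem:consensus} and \eqref{eq:nstep},
\[
\cE\le\theta\left(\eta^2L^2(K\zeta_\epsilon+\sqrt K\sigma_\epsilon)^2+\frac{\eta L\sigma_\epsilon^2}n\right)
\le\theta\left(\frac\epsilon{256}+\frac\epsilon{16}\right)\le\frac{\epsilon+u+\cE}4 .
\]
Thus $\cE\le(\epsilon+u)/3$.

\paragraph{Conclusion.}
Now \eqref{eq:ndescent} gives $u\le\frac{3F_0}{\eta(T+1)}+\frac\epsilon2$. So $u\le\epsilon$ as soon as
\[
T+1\ge\frac{6F_0}{\eta\epsilon}=96\left(\frac{\sigma_\epsilon^2}{n\epsilon^2}+\frac{K\zeta_\epsilon+\sqrt K\sigma_\epsilon}{\epsilon^{3/2}}\right)LF_0 .
\]
This gives the stated rate, because $K=15\tau/p$,
\[
\frac{\sigma_\epsilon^2}{n\epsilon^2}=\frac{\hat\sigma^2}{n\epsilon^2}+\Gamma,
\qquad
K\zeta_\epsilon+\sqrt K\sigma_\epsilon\le\sqrt K\hat\sigma+K(1+\sqrt M)\bigl(\hat\zeta+\sqrt{(P+1)\epsilon}\bigr),
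\]
and $1+\sqrt M\le2\sqrt{M+1}$. The proof of Theorem~\ref{thm:main} is complete.\qed

\section{Lower Bound}

This section is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts let $F_i(\cdot,\xi):=(1+\sqrt M\xi)f_i$, with $\xi$ uniform on $\{-1,1\}$. The second inequality of Assumption~\ref{a:3b} then holds with $\hat\sigma=0$. All workers hold the same point at all times. Suppose that \eqref{eq:goal} holds.

\smallskip
(a) Let $f_i(x):=\frac12(x+(-1)^i\hat\zeta)^2$ on $\R$ and $x_0:=1$. Then $f'(x)=x$, $L=P=1$ and $F_0=\frac12$. The moments $m_t:=\E\bar x_t^2>0$ satisfy
\[
m_{t+1}=(1-\eta)^2m_t+\eta^2\frac Mn(m_t+\hat\zeta^2).
\]
The right side is increasing in $m_t$, so the sequence is monotone. Since $m_0=1$ and the average of $m_0,\dots,m_T$ is at most $\epsilon\le\frac12$, the sequence decreases and $m_T\le\epsilon$. From $m_{T+1}\le m_T$ we get $\eta\frac Mn(m_T+\hat\zeta^2)\le2m_T$, and hence
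\[
\frac1\eta\ge\frac M{2n}\left(1+\frac{\hat\zeta^2}\epsilon\right).
\]
Summing $m_t-m_{t+1}\le2\eta m_t$ over $t<T$ gives $\frac12\le2\eta(T+1)\epsilon$. The two inequalities prove~(a).

\smallskip
(b) Let $\lambda:=(P-1)^{-1/2}\le1$ and $f_i(y,z):=\frac12(\lambda y^2+z^2)+(-1)^iyz$ on $\R^2$, and start at $(1,0)$. We may take $L=2$, so that $LF_0=\lambda$. Moreover,
\[
\frac1n\sum_i\norm{\nabla f_i}^2=\norm{\nabla f}^2+y^2+z^2\le P\norm{\nabla f}^2 .
\]
Write $\bar x_t=(y_t,z_t)$, $b_t:=\E y_t^2$ and $c_t:=\E z_t^2$. Then $\E\norm{\nabla f(\bar x_t)}^2=\lambda^2b_t+c_t$, and
\[
b_{t+1}\ge(1-2\eta\lambda)b_t,\qquad c_{t+1}\ge(1-2\eta)c_t+\eta^2\frac Mnb_t .
\]
By \eqref{eq:goal}, some $k\le T$ has $\lambda^2b_k+c_k\le\epsilon\le\lambda^2/2$. Put $B:=\sum_{t<k}b_t$. As $b_k\le\frac12$, summing the first inequality gives $\eta B\ge1/(4\lambda)$. In particular $c_k\le\lambda^2/2\le2\eta\lambda^2B$. Summing the second inequality gives
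\[
\eta^2\frac MnB\le c_k+2\eta\sum_{t<k}c_t\le2\eta\sum_{t<k}(\lambda^2b_t+c_t)\le2\eta(T+1)\epsilon .
\]
Therefore $T+1\ge\frac M{8n\lambda\epsilon}=\frac{M(P-1)}{8n\epsilon}LF_0$.
\end{proof}

\begin{remark}[Convexity of the samples is needed]\label{rem:convex}
Let $n=d=1$, $x_0=1$ and $F(x,\xi):=\frac12(\mu+\xi)x^2$, with $0<\mu\le1$ and $\xi$ uniform on $\{-1,1\}$. Then $f$ is $\mu$-strongly convex, $L=2$ and $\bar\sigma=\bar\zeta=0$. For every stepsize,
\[
\E x_{t+1}^2=\bigl((1-\eta\mu)^2+\eta^2\bigr)\E x_t^2\ge(1-\mu^2)\,\E x_t^2 .
\]
So $\E f(x_t)-f^\star\ge3\mu/8$ for all $t\le1/(4\mu^2)$. For $\epsilon=\mu/4$, both convex rates would promise $\cO(1/\mu)$ iterations, which is false as $\mu\to0$.
\end{remark}

\end{document}
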